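# A Sharp Leakage Threshold for Detector-Agnostic Client-Level Attribution with High-Dimensional Gaussian Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAttr identifies the federated clients that trained on watermarked data by applying a detector to masked estimates of their updates. Its analysis shows that a regular detector which separates the true updates also separates the estimates, provided the mask is small. We determine exactly how far this guarantee can be improved when benign updates fluctuate as a known isotropic Gaussian in high dimension $d$.

Take the root-mean-square fluctuation as the unit of length, and let $g$ be the separation of the mean scores on true updates. The critical leakage per coordinate and per round is

$$\ell^*=\log\frac{\Lambda}{g}-\frac12\log\Big(1-\frac{g^2}{4\Lambda^2}\Big)\qquad\text{or}\qquad \ell^*=\log\frac{\Lambda+g}{2\sqrt{\Lambda g}}.$$

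The first formula is for $\Lambda$-Lipschitz detectors with $g<\sqrt2\Lambda$, and the second for $\Lambda$-smooth detectors with $g<\Lambda$. Above $\ell^*$, plus the leakage of the training sum, a calibrated score attributes every client in a number of rounds independent of $d$. Below $\ell^*$, some detector in the class forces $e^{\Omega(d)}$ rounds. This holds for every protocol that does not use the watermark key and exceeds its budget with exponentially small probability. It also holds for linear-query protocols that know the key. For Lipschitz detectors we extend the threshold to non-Gaussian i.i.d. coordinates. The lower bounds are worst-case over detectors and make no claim about a particular deployed watermark.

## 1 Introduction

A data owner can test whether a language model was fine-tuned on its watermarked documents [2, 3]. In federated learning the owner also wants to know which client used them, but secure aggregation (SA) hides individual updates [4]. Zhang, Guo and Huang [1] address this with FedAttr. It estimates a client's update from subset sums, scores the estimate with an existing detector, and combines the scores across rounds.

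Their analysis makes opposite demands on the mask that the other clients contribute to the estimate. The privacy bound of $O(d/N)$ nats, for subsets of size $N$, needs a large mask [1, Theorem 4]. The result that transfers score separation from true updates to estimates needs a small one [1, Corollary 14]. One might hope that this conflict comes from the estimator, and that debiasing, more rounds or a different protocol would remove it.

We show that better scoring reduces the conflict by an exact amount, and that the remainder is unavoidable. We call a guarantee *detector-agnostic* if it assumes only that the detector is regular and separates the true updates. Our contributions are the following.

**(1) Calibrated scoring.** For Gaussian benign updates we construct a score with exactly zero bias on benign clients. It needs at most half of FedAttr's separation for Lipschitz detectors, and at most a quarter for smooth ones (Theorems 1 and 2, Section 6).

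**(2) A matching lower bound.** With any smaller separation and large $d$, attribution on a worst-case detector takes exponentially many rounds. The protocol may be nonlinear and adaptive, and may use a trusted party, as long as it does not use the key. Linear-query protocols fail even with the key (Theorem 3, Corollaries 4 and 6).

**(3) A privacy floor.** In the same model, a key-oblivious protocol with $e^{o(d)}$ rounds and error $\delta$ leaks at least $(1-\delta-o(1))\ell^*d$ nats in total (Corollary 5). The bound is independent of the subset size and the number of clients.

**(4) Non-Gaussian updates.** For Lipschitz detectors and i.i.d. coordinates with finite fourth moment, the threshold is given by the distortion of distribution-preserving compression (Theorem 7).

## 2 Related Work

**Attribution under secure aggregation.** Elkordy et al. [5] bound the mutual information leaked by one aggregate, and [1] extends their bound to weighted masks. FedGT [6] uses overlapping aggregates to find malicious clients. We know of no earlier lower bound on the leakage needed for detector-agnostic attribution.

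**Functionals of noisy vectors.** The closest statistical result is due to Koltchinskii and Zhilova [7]. For an $s$-smooth functional of a vector observed in Gaussian noise $\xi$, they show that an error of order $(\mathbb E|\xi|^2)^{s/2}$ is unavoidable, and they attain it by bias correction. Goldfeld and Greenewald [8] bound the Wasserstein distance lost through Gaussian smoothing on the same scale as $s=1$. For our testing problem and $s=1,2$, we obtain the exact constant at every noise level. We also allow exponentially many fresh updates and arbitrary channels. Fisher-information bounds such as [9] concern parametric signals, for which small leakage can be offset by more samples.

**Tools we borrow.** Lemma 9 adapts the truncated second-moment proof of soft covering [10–12]. The function $D_p$ of Section 5.3 and its Gaussian value are known from output-constrained coding, rate–distortion–perception theory and information-constrained transport [13–15]. Our smooth score uses the three-point inequality behind the Hessian duality of Bołbotowski and Bouchitté [16]. The contribution here is the attribution threshold, with explicit optimal scores and extremal detectors.

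## 3 Problem Setup

### 3.1 Problem Formulation

There are $K\ge2$ equally weighted clients and $T$ rounds. Client $j$ produces the update
$$\Delta_j^t=\mu^t+X_j^t\in\mathbb R^d,$$
where the drift $\mu^t$ is a known function of the global model $w^{t-1}$. A benign client draws $X_j^t$ from a known law $P$, independently of the past and of the other clients. Except in Section 5.3,
$$P=\gamma:=\mathcal N(0,I_d/d).$$
This satisfies Assumptions 2 and 3 of [1] with $d^*=d$. Logarithms are natural.

The *oracle score* in round $t$ is
$$F_t(x)=\mathrm{SCORE}(w^{t-1}+\mu^t+x;\mathcal P_t)-b_t,$$
where $\mathcal P_t$ is the prompt set and $b_t$ is chosen so that $\mathbb E_PF_t=0$. It differs from the oracle differential score of [1] by a constant that the owner can compute. A watermarked client has *separation* $g>0$ if, in every round,
$$\mathbb E[F_t(X_i^t)\mid\text{past}]\ge g,\qquad \mathbb E[|X_i^t|^4\mid\text{past}]\le4. \tag{1}$$
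An *instance* consists of the detectors and the law of the watermarked updates.

### 3.2 Detector Families

We use global versions of the two regularity conditions in [1, Assumption 4].

- $\mathcal F_1(\Lambda)$ contains the $\Lambda$-Lipschitz functions.
- $\mathcal F_2(\Lambda)$ contains the functions with $\Lambda$-Lipschitz gradient and $|\nabla F(0)|\le2\Lambda$. The last condition serves only to bound a variance.

Define
$$\varphi_1(\rho)=\sqrt{2(1-\rho)},\qquad \varphi_2(\rho)=\frac{1-\rho}{1+\rho},\qquad \rho(\ell)=\sqrt{1-e^{-2\ell}}.$$
For $0<g<\Lambda\varphi_s(0)$, let $\ell_s^*(g)$ be the solution of $g=\Lambda\varphi_s(\rho(\ell))$. Solving gives the two formulas in the abstract.

### 3.3 Threat Model and Leakage

All parties follow the protocol. The rounds are divided in advance into consecutive *stages*. Stage $k$ outputs $V_k$, an arbitrary randomized function of $V_{<k}$ and of all the $X_j^t$ in that stage. The owner sees the view $V=(V_k)_k$ and the instance, and may apply any test. Stages of one round cover FedAttr. A single stage covers protocols with unlimited memory.

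A protocol is *key-oblivious* if its stage maps do not depend on the instance. This matches [1], where neither the server nor the clients hold the detection key.

Fix a client $i$ and let all clients be benign. With $X^{(k)}$ denoting client $i$'s fluctuations in stage $k$, define the information density
$$\iota_k=\log\frac{d\,\mathrm{Law}(V_k\mid X^{(k)},V_{<k})}{d\,\mathrm{Law}(V_k\mid V_{<k})}(V_k),$$
with value $+\infty$ on the singular part. Its mean is $I(X^{(k)};V_k\mid V_{<k})$, the leakage metric of [1] applied to $V_k$.

A per-round budget has to constrain the tail of $\iota_k$, since a protocol can have small mean leakage while occasionally publishing a whole update. For Gaussian releases the mean controls the tail (Lemma 8).

In the lower bounds, $\mathrm{err}$ is the false-positive rate plus the false-negative rate of the best test for client $i$, with all other clients benign.

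## 4 Calibrated Attribution Protocol

The protocol releases a masked update, corrects its score, and votes across rounds.

### 4.1 Variance-Preserving Release

Fix $\ell>0$, and put $\rho=\rho(\ell)$ and $\sigma=\sqrt{1-\rho^2}$. The release is
$$Y=\rho X+\sigma W,\qquad W\sim\gamma\text{ independent of }X. \tag{2}$$
A benign release has exactly the law of a benign fluctuation. There are two ways to obtain (2).

- **Local masking.** Each client draws its own $W$ and sends $Y$. This works for any number of watermarked clients.
- **FedAttr's estimator.** Its masking coefficients $\alpha_j$ sum to zero. If the other clients are benign and $c=\sum_{j\ne i}\alpha_j^2>0$, then $(\widehat\Delta_i^t-\mu^t)/\sqrt{1+c}$ has the form (2) with $\rho=(1+c)^{-1/2}$.

### 4.2 Calibrated Scoring

With $\kappa=(1-\rho)/\rho$, define
$$\Psi_1(y)=F(y)+\frac{\Lambda\kappa^2}{2\varphi_1(\rho)}\big(|y|^2-1\big),$$
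$$\Psi_2(y)=F(y)+\kappa\Big(\langle y,\nabla F(y)\rangle-\frac{\operatorname{tr}\nabla^2F(y)}{d}\Big)+\frac{\Lambda\kappa^2}{2}\big(|y|^2-1\big).$$
The Hessian of $F\in\mathcal F_2(\Lambda)$ exists almost everywhere, which suffices because $Y$ has a density.

**Theorem 1 (Calibration).** *Let $s\in\{1,2\}$ and $F\in\mathcal F_s(\Lambda)$. Then $\mathbb E_\gamma\Psi_s=\mathbb E_\gamma F$, and for every $x\in\mathbb R^d$,*
$$\mathbb E\,\Psi_s(\rho x+\sigma W)\ \ge\ F(x)-\Lambda\varphi_s(\rho).$$

### 4.3 Cross-round Combination

Suppose the margin $m=g-\Lambda\varphi_s(\rho)$ is positive. Group the rounds into batches of size
$$T_0=\Big\lceil\frac{6400\,\Lambda^2}{\rho^4m^2}\Big\rceil.$$
A batch votes "watermarked" if its average calibrated score exceeds $m/2$. The owner follows the majority.

**Theorem 2 (Attribution above the threshold).** *Let $P=\gamma$, $F_t\in\mathcal F_s(\Lambda)$ and $g>\Lambda\varphi_s(\rho(\ell))$. With local masking and $T=T_0\lceil8\log(1/\delta)\rceil$ rounds, each client is misclassified with probability at most $\delta$, whichever clients are watermarked. All releases of a round, together with its training sum, leak exactly*
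$$\ell d+\frac d2\log\frac K{K-1}$$
*nats about each client when all are benign.*

The second term is what the training sum leaks by itself. The proofs are in Appendix A.

## 5 Privacy Lower Bounds

### 5.1 Key-Oblivious Protocols

In the hard instance, the watermarked client draws its fluctuations from a secret set of $n$ typical benign ones. The detector rewards closeness to that set. A channel carrying much less than $\log n$ nats makes the set indistinguishable from the benign law, even to an owner who knows the set.

**Theorem 3 (Finite-dimensional lower bound).** *Let $P=\gamma$, $d\ge4$, $n\ge6$, $R\ge0$ and $s\in\{1,2\}$. For every key-oblivious protocol there are $F\in\mathcal F_s(\Lambda)$ and a law $Q$ with $\mathbb E_\gamma F=0$, $\mathbb E_Q|X|^4\le4$ and*
$$\mathbb E_QF\ \ge\ \Lambda\Big(\varphi_s\big(\sqrt{1-n^{-2/d}}\big)-\frac3{\sqrt d}\Big),$$
*such that, when the watermarked fluctuations are i.i.d. from $Q$,*
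$$\mathrm{err}\ \ge\ 1-\sum_k\Pr(\iota_k>R)-T\sqrt{e^R/n}-\frac5n.$$

The instance can be realized by one fixed scoring function. Take $\mathrm{SCORE}(w)=F(w-w^0)$ and $\mu^t=w^0-w^{t-1}$, so that each local model is $w^0+X_j^t$. This describes local training that runs to convergence on fresh data.

**Corollary 4 (Sharp threshold).** *Let $P=\gamma$, $\ell>0$ and $0<g<\Lambda\varphi_s(\rho(\ell))$. There is $\eta\in(0,1]$ such that, for all large $d$, every key-oblivious protocol has an instance in $\mathcal F_s(\Lambda)$ with separation $g$ and*
$$\mathrm{err}\ \ge\ 1-\sum_k\Pr\big(\iota_k>(\ell+\eta)d\big)-2Te^{-\eta d}.$$

If each probability in the sum is $e^{-\Omega(d)}$, then any constant advantage over guessing takes $e^{\Omega(d)}$ rounds. The next result needs no tail condition.

**Corollary 5 (Total leakage).** *Let $P=\gamma$. Fix $\delta\in(0,1)$ and $0<g<\Lambda\varphi_s(0)$, and let $\log T=o(d)$. If a key-oblivious protocol has $\mathrm{err}\le\delta$ on every instance in $\mathcal F_s(\Lambda)$ with separation $g$, then with all clients benign,*
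$$I(X_i^1,\dots,X_i^T;V)\ \ge\ (1-\delta-o(1))\,\ell_s^*(g)\,d.$$

### 5.2 Linear Queries with a Known Key

A *linear-query protocol* chooses a matrix $A^t$ in each round and receives the sums $\sum_jA^t_{aj}X_j^t$, one for each row $a$. The matrix may depend on earlier rounds' answers, on independent coins and on the instance. SA subset sums and FedAttr's estimator are examples.

**Corollary 6.** *Under the hypotheses of Corollary 4, and for large $d$, there is a single instance in $\mathcal F_s(\Lambda)$ with separation $g$ that has the following property. Suppose that every matrix a linear-query protocol can choose leaks at most $\ell d$ nats about $X_i^t$ when all clients are benign. Then*
$$\mathrm{err}\ge1-3Te^{-\eta^2d/4}.$$

The proofs are in Appendix B.

### 5.3 Non-Gaussian Updates

Let $P$ be the law of $(\xi_1,\dots,\xi_d)/\sqrt d$. The $\xi_a$ are i.i.d. from a fixed law $p$ with mean zero, variance one and finite fourth moment. Define
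$$D_p(\ell)=\min\big\{\mathbb E(\xi-\xi')^2:\ \xi\sim p,\ \xi'\sim p,\ I(\xi;\xi')\le\ell\big\}.$$

**Theorem 7 (Lipschitz detectors, product laws).** *Fix $\ell>0$ and $g>0$, consider the class $\mathcal F_1(\Lambda)$, and let $d\to\infty$.*

*(a) If $g>\Lambda\sqrt{D_p(\ell)}$, a key-oblivious protocol misclassifies each client with probability at most $\delta\le1/2$ after $O(\log(1/\delta))$ rounds, uniformly in $d$. In each round its messages, excluding the training sum, satisfy $\Pr(\iota_t>(\ell+\eta)d)\to0$ for every $\eta>0$.*

*(b) If $g<\Lambda\sqrt{D_p(\ell)}$, the conclusion of Corollary 4 holds with an additional term $-o(1)$ that does not depend on the protocol.*

The proof is in Appendix C.

## 6 Comparison with FedAttr

Consider a query design with masking strength $c$, with the other clients Gaussian and benign. The estimate has mean squared error $c$ and leaks $\frac d2\log(1+1/c)$ nats. With this error as the variance term, the sufficient conditions of [1, Corollary 14] read $g>2\Lambda\sqrt c$ and $g>\Lambda c$. The optimal thresholds at the same leakage are
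$$\Lambda\sqrt{2-\frac2{\sqrt{1+c}}}\ \le\ \Lambda\sqrt c,\qquad\qquad \frac{\Lambda c}{(1+\sqrt{1+c})^2}\ \le\ \frac{\Lambda c}4.$$
The two conditions can therefore always be improved by factors of 2 and 4. As $c\to0$, these factors are the best possible.

The table gives the required $g/\Lambda$. Its last two rows use the mean masking strengths in [1] for $(K,N,M)=(10,5,5)$ and $(50,16,5)$.

| $c$ | Nats per coordinate | Lipschitz, [1] | Lipschitz, optimal | Smooth, [1] | Smooth, optimal |
|---|---|---|---|---|---|
| 0.100 | 1.199 | 0.632 | 0.305 | 0.100 | 0.024 |
| 0.889 | 0.377 | 1.886 | 0.738 | 0.889 | 0.158 |
| 4.310 | 0.104 | 4.152 | 1.064 | 4.310 | 0.395 |

At leakage $O(d/N)$, the Lipschitz threshold is $\sqrt2\Lambda(1-O(N^{-1/2}))$. No watermarked law with $\mathbb E|X|^2\le1$ has separation above $\sqrt2\Lambda$, as an independent coupling with $\gamma$ shows. So for such laws, a detector-agnostic guarantee in this privacy regime needs almost the largest possible separation. Already for $g\le\Lambda$, we have $\ell_1^*(g)\ge\frac12\log\frac43$.

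## 7 Conclusion

For high-dimensional Gaussian updates, detector-agnostic attribution has an exact leakage threshold, and a rescaled release with an explicit score correction attains it. At a fixed separation below $\Lambda\varphi_s(0)$, more clients or larger subsets cannot drive the leakage per coordinate to zero. Doing so in subexponentially many rounds requires more structure in the detector, or use of the key in a nonlinear computation.

## Appendix A. Proofs for the Attribution Protocol

### A.1 Proof of Theorem 1 (Calibration)

For $G\sim\gamma$ we have $\mathbb E|G|^2=1$. For $F\in\mathcal F_2(\Lambda)$, Gaussian integration by parts gives
$$\mathbb E\langle G,\nabla F(G)\rangle=\mathbb E\operatorname{tr}\nabla^2F(G)/d.$$
All the correction terms therefore have mean zero under $\gamma$.

Now fix $x$ and put $Y=\rho x+\sigma W$. Then
$$\theta:=(1-\rho)^2(|x|^2-1)=\kappa^2\,\mathbb E(|Y|^2-1).$$

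**Lipschitz detectors.** Let $u=\varphi_1(\rho)$. We have
$$\mathbb E|x-Y|^2=(1-\rho)^2|x|^2+\sigma^2=u^2+\theta.$$
Since $r\le(u^2+r^2)/(2u)$ for every real $r$,
$$F(x)\le\mathbb EF(Y)+\Lambda\mathbb E|x-Y|\le\mathbb EF(Y)+\Lambda u+\frac{\Lambda\theta}{2u}=\mathbb E\Psi_1(Y)+\Lambda u.$$

**Smooth detectors.** Let $Z=(x+Y)/(1+\rho)$. Bound $F(Z)$ from below by Taylor expansion at $x$, and from above by Taylor expansion at $Y$. This gives
$$F(x)\le F(Y)+\langle\nabla F(Y),Z-Y\rangle-\langle\nabla F(x),Z-x\rangle+\frac\Lambda2\big(|Z-x|^2+|Z-Y|^2\big). \tag{3}$$
Direct substitution shows that
$$Z-x=\frac{\sigma W}{1+\rho},\qquad Z-Y=\frac{\sigma^2x-\rho\sigma W}{1+\rho}=\kappa\Big(Y-\frac W\sigma\Big).$$
Hence
$$\mathbb E(Z-x)=0,\qquad \mathbb E|Z-x|^2=\varphi_2(\rho),\qquad \mathbb E|Z-Y|^2=\varphi_2(\rho)+\theta.$$
Integration by parts gives $\mathbb E\langle\nabla F(Y),W\rangle=(\sigma/d)\,\mathbb E\operatorname{tr}\nabla^2F(Y)$. Taking expectations in (3) now yields $F(x)\le\mathbb E\Psi_2(Y)+\Lambda\varphi_2(\rho)$. ∎

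### A.2 Proof of Theorem 2 (Attribution)

**Score variance.** Each of $1$, $\kappa$, $\kappa^2$ and $\kappa^2/\varphi_1(\rho)$ is at most $\rho^{-2}$. With $r=|y|$, the definitions give
$$|\Psi_s(y)-F(0)|\le\Lambda\rho^{-2}\big(2r^2+4r+\tfrac32\big)\le4\Lambda\rho^{-2}(1+r^2).$$
Both $|X|$ and $|W|$ have conditional $L^4$ norm at most $\sqrt2$, so $|Y|$ has conditional $L^4$ norm at most $2$. The conditional variance of a score is therefore at most $\nu^2=400\Lambda^2/\rho^4$.

**Voting.** By Theorem 1 and (1), the conditional mean of a score is $0$ for a benign client and at least $m$ for a watermarked one. Apply Chebyshev's inequality to the martingale part of a batch. Given the past, its vote is wrong with probability at most $4\nu^2/(T_0m^2)\le1/4$. By the Azuma–Hoeffding inequality, at least half of $b$ votes are wrong with probability at most $e^{-b/8}$.

**Leakage.** Given all releases, the benign fluctuations $X_j$ are independent, with laws $\mathcal N(\rho Y_j,\sigma^2I_d/d)$. Conditioning also on their sum multiplies each covariance by $1-1/K$. The leakage is therefore $-\frac d2\log\big(\sigma^2(1-1/K)\big)$, as claimed. ∎

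### A.3 Tails of the Information Density

**Lemma 8.** *(i) An information density $\iota$, conditional or not, with mean $I$ satisfies $\Pr(\iota>R)\le I/(R-1)$ for $R>1$.*

*(ii) For the channel (2) with $X\sim\gamma$, and $0<\eta\le1$,*
$$\Pr\big(\iota>(\ell+\eta)d\big)\le e^{-\eta^2d/4}.$$

*Proof.* (i) We may assume $I<\infty$. Since $\mathbb Ee^{-\iota}\le1$, we have $I\ge\mathbb E[\iota-1+e^{-\iota}]$. The integrand is nonnegative, and it exceeds $R-1$ when $\iota>R$.

(ii) We have $\iota-\ell d=\frac d2\langle Y-W,Y+W\rangle$. The vectors $Y-W$ and $Y+W$ are independent, with covariances $2(1\mp\sigma)I_d/d$. So $\iota-\ell d$ has the law of $\rho\sum_{a\le d}A_aB_a$, for independent standard normals $A_a,B_a$. Its moment generating function is
$$(1-\lambda^2\rho^2)^{-d/2}\le e^{\lambda^2d}\qquad(0\le\lambda\le1/2).$$
Apply Chernoff's bound with $\lambda=\eta/2$. ∎

The view in Theorem 2 is also coordinatewise Gaussian. By sufficiency, part (ii) applies to it with $\ell+\frac12\log\frac K{K-1}$ in place of $\ell$.

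## Appendix B. Proofs for the Privacy Lower Bounds

The proof has three steps. We show that a random codebook is hidden from the owner, construct detectors that separate it from the benign law, and select one codebook with both properties.

### B.1 Step 1: The Codebook Is Hidden

Let $C=(c_1,\dots,c_n)$ have i.i.d. entries from an arbitrary benign law $P$, and let $Q_C$ be their empirical law. Write $\mathsf P$ for the law of $V$ when all clients are benign. Write $\mathsf Q_C$ for its law when client $i$ instead draws i.i.d. from $Q_C$.

**Lemma 9.** *For every key-oblivious protocol and every $R\ge0$,*
$$\mathbb E_C\,\mathrm{TV}(\mathsf P,\mathsf Q_C)\le\sum_k\Pr(\iota_k>R)+T\sqrt{e^R/n}.$$

*Proof.* Replace the stages one at a time, starting from the last. This bounds the total variation by the sum over $k$ of the expected distance between the two conditional laws of $V_k$. In each term $V_{<k}$ is drawn under $\mathsf P$, so it is independent of $C$.

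Fix $k$ and $V_{<k}$, and let the stage have $\tau$ rounds. Absorb the other clients' updates into the stage map. Let $\nu$ be the benign conditional law of $V_k$. For $x\in(\mathbb R^d)^\tau$, put
$$h(x,v)=e^{\iota_k(x,v)}\mathbf 1\{\iota_k(x,v)\le R\},\qquad \bar h(v)=\mathbb E_{X\sim P^{\otimes\tau}}\,h(X,v).$$
Then $\bar h\le1$ holds $\nu$-almost everywhere, and
$$\int(1-\bar h)\,d\nu=\Pr(\iota_k>R\mid V_{<k})=:\beta.$$
It suffices to bound the expected distance for this stage by $\beta+\tau\sqrt{e^R/n}$. We may assume $\tau\sqrt{e^R/n}<1$, since otherwise the bound is trivial.

Sample the $\tau$ codeword indices without replacement. This changes the output law by at most $\tau^2/(2n)\le\frac\tau2\sqrt{e^R/n}$ in total variation. The new output law dominates $f\nu$, where
$$f(v)=\operatorname*{avg}_{a_1,\dots,a_\tau\text{ distinct}}h\big((c_{a_1},\dots,c_{a_\tau}),v\big).$$
Its distance from $\nu$ is therefore at most $\int(1-f)_+\,d\nu$.

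We have $\mathbb E_Cf=\bar h$. Terms with disjoint index sets are independent, and two random index sets meet with probability at most $\tau^2/n$. Each term has second moment at most $e^R\bar h\le e^R$. Hence $\operatorname{Var}_Cf\le\tau^2e^R/n$, and
$$\mathbb E_C(1-f)_+\le1-\bar h+\tfrac12\mathbb E_C|f-\bar h|\le1-\bar h+\tfrac\tau2\sqrt{e^R/n}.$$
Integrate over $v$, add the sampling error, and sum over the stages. ∎

### B.2 Step 2: Extremal Detectors

Call a codebook *regular* if its entries are nonzero and
$$\frac1n\sum_a(|c_a|^2-1)^2\le\frac4d.$$
For $G\sim\gamma$, the variable $(|G|^2-1)^2$ has mean $2/d$ and variance $8/d^2+48/d^3$. By Chebyshev's inequality, a Gaussian codebook with $d\ge4$ is regular with probability at least $1-5/n$.

**Lemma 10.** *Let $d\ge4$, let $C$ be regular, and put $\rho=\sqrt{1-n^{-2/d}}$. Then $\mathbb E_{Q_C}|X|^4\le4$. For each $s\in\{1,2\}$ there is $F\in\mathcal F_s(\Lambda)$ with*
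$$\mathbb E_{Q_C}F-\mathbb E_\gamma F\ge\Lambda\big(\varphi_s(\rho)-3/\sqrt d\big).$$

*Proof.* Regularity gives $\mathbb E_{Q_C}|X|^4\le(1+2/\sqrt d)^2\le4$. Write $|X|=1+v$. Since $|v|\le\big||X|^2-1\big|$, it also gives $\mathbb E_{Q_C}v^2\le4/d$.

Let $S=\{c_a/|c_a|:a\le n\}$. Let $U\in S$ maximize $\langle U,G\rangle$ for $G\sim\gamma$, and set $\omega=\mathbb E\langle U,G\rangle$. Shannon's Gaussian rate–distortion bound states that any reconstruction $\hat G$ satisfies $\mathbb E|G-\hat G|^2\ge e^{-2I(G;\hat G)/d}$. Apply it to $\hat G=\omega U$, which takes at most $n$ values. We get $1-\omega^2\ge n^{-2/d}$, so
$$\mathbb E\max_{u\in S}\langle u,G\rangle\le\rho. \tag{4}$$

**Lipschitz detector.** Take
$$F(x)=-\Lambda\operatorname{dist}(x,S).$$
By (4), $\mathbb E\operatorname{dist}(G,S)^2=2-2\omega\ge\varphi_1(\rho)^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}\operatorname{dist}(G,S)\le1/d$. Hence
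$$\mathbb E\operatorname{dist}(G,S)\ge\varphi_1(\rho)-1/\sqrt d.$$
Under $Q_C$ the mean distance is at most $\mathbb E|v|\le2/\sqrt d$. Subtracting proves the claim.

**Smooth detector.** Put $\lambda=1/(1+\rho)$ and $\mathcal K=\lambda\operatorname{conv}(S)$. Let $\Pi$ be the Euclidean projection onto $\mathcal K$, and take
$$F(x)=\Lambda\big(\tfrac12|x|^2-\operatorname{dist}(x,\mathcal K)^2\big).$$
Then $\nabla F(x)=\Lambda(2\Pi x-x)$. Reflection in a closed convex set is nonexpansive, and $|\Pi0|\le1$. So $F\in\mathcal F_2(\Lambda)$.

We have $|G-\Pi G|^2\ge2\lambda\langle G,G-\Pi G\rangle-\lambda^2|G|^2$. Using (4) and the identity $1-\lambda\rho=\lambda$,
$$\mathbb E\operatorname{dist}(G,\mathcal K)^2\ge2\lambda(1-\lambda\rho)-\lambda^2=\lambda^2.$$
Thus $\mathbb E_\gamma F\le\Lambda(\frac12-\lambda^2)$.

A codeword of norm $1+v$ lies within $|1+v-\lambda|$ of $\mathcal K$. At that codeword,
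$$F/\Lambda\ge\tfrac12-(1-\lambda)^2+(2\lambda-1)v-\tfrac12v^2.$$
Finally, $\lambda^2-(1-\lambda)^2=2\lambda-1=\varphi_2(\rho)\in[0,1]$. The difference of the means is therefore at least $\Lambda(\varphi_2(\rho)-2/\sqrt d-2/d)$, which suffices for $d\ge4$. ∎

### B.3 Step 3: Proofs of Theorem 3 and Its Corollaries

**Theorem 3.** Total variation lies in $[0,1]$. Its mean conditional on regularity is therefore at most its unconditional mean plus $5/n$. Choose a regular codebook whose total variation is at most this conditional mean. Take its detector from Lemma 10 and subtract the benign mean. For this fixed instance, every test has error sum at least $1-\mathrm{TV}(\mathsf P,\mathsf Q_C)$. Lemma 9 completes the proof. ∎

**Corollary 4.** Choose $\eta\in(0,1]$ with $g<\Lambda\varphi_s(\rho(\ell+3\eta))$. Apply Theorem 3 with
$$n=\lfloor e^{(\ell+3\eta)d}\rfloor,\qquad R=(\ell+\eta)d.$$
For large $d$ the separation is at least $g$, and $T\sqrt{e^R/n}+5/n\le2Te^{-\eta d}$. ∎

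**Corollary 5.** Regard the whole protocol as a single stage, and let $I$ be its total leakage. For any $0<\ell<\ell_s^*(g)$, Corollary 4 and Lemma 8(i) give
$$\delta\ge1-\frac I{\ell d-1}-o(1).$$
Let $d\to\infty$, and then let $\ell\uparrow\ell_s^*(g)$. ∎

**Corollary 6.** Fix a query matrix. Let $a$ be its $i$th column and let $A'$ contain the other columns. In each coordinate the answers are $ax+A'G$, where $x$ is client $i$'s value and $G\sim\mathcal N(0,I_{K-1}/d)$.

If $a=0$, the answers do not depend on $x$. If $a\notin\operatorname{range}A'$, they determine $x$ and the leakage is infinite. Otherwise $a=A'v$ for some nonzero $v\perp\ker A'$. The answers are then equivalent to the projection of $vx+G$ onto $(\ker A')^\perp$. This consists of one observation $x+\mathcal N(0,|v|^{-2}/d)$ and independent noise.

The leakage is $\frac d2\log(1+|v|^2)$, so the budget forces $|v|^{-2}\ge\sigma^2/\rho^2$ with $\rho=\rho(\ell)$. The answers can therefore be simulated from the release (2) by adding noise.

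It follows that an owner who knows the instance can simulate the whole adaptive protocol from $Y_i^1,\dots,Y_i^T$. Releasing only these vectors is one fixed key-oblivious protocol. Apply Corollary 4 and Lemma 8(ii) to it. ∎

## Appendix C. Proof of Theorem 7 (Product Laws)

The couplings of $p$ with itself form a weakly compact convex set. On this set the mutual information equals $\mathrm{KL}(\,\cdot\,\|\,p\otimes p)$, which is convex and lower semicontinuous. So the minimum defining $D_p$ is attained, and $D_p$ is convex and hence continuous on $(0,\infty)$.

**Part (a).** Write $D=D_p(\ell)\le2$. Each client passes the coordinates of $\sqrt d\,X$ independently through the kernel of an optimal coupling, obtaining $\sqrt d\,X'$. It sends $X'$ and $S=|X-X'|+\zeta$, where $\zeta$ is an independent standard normal. The owner uses the score
$$z=F(X')+\Lambda S-\Lambda\sqrt D.$$

For a benign client, $X'\sim P$ and $\mathbb E|X-X'|\le\sqrt D$. So $z$ has mean at most $0$ and variance $O(\Lambda^2)$.

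For a watermarked client, the Lipschitz property gives
$$z\ge F(X)+\Lambda\zeta-\Lambda\sqrt D.$$
By (1), the right side has conditional mean at least $g-\Lambda\sqrt D>0$ and conditional variance $O(\Lambda^2)$. The voting argument of Appendix A.2 now applies.

The information density is $\iota(X;X')+\iota(X;S\mid X')$. The first term is a sum of $d$ i.i.d. integrable variables with mean at most $\ell$. The second has mean at most $\frac12\log(1+D)$, by the capacity bound for the Gaussian channel. The law of large numbers and Lemma 8(i) give the stated tail bound.

**Part (b).** Choose $\eta\in(0,1]$ and $r$ such that
$$g/\Lambda<r<\sqrt{D_p(\ell')},\qquad \ell'=\ell+3\eta.$$
Draw $n=\lfloor e^{\ell'd}\rfloor$ codewords from $P$. We claim that the Wasserstein distance satisfies $W_1(P,Q_C)>g/\Lambda$ with probability tending to one.

Suppose not. Given $C$, draw $(X,X')$ from an optimal coupling of $P$ and $Q_C$, chosen measurably in $C$ [17, Corollary 5.22]. By Markov's inequality, along a subsequence of dimensions the event
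$$E=\{|X-X'|\le r\}$$
has probability at least some constant $\beta>0$.

After averaging over $C$, both $X$ and $X'$ have law $P$. Their joint law is at most $n\,P\otimes P$, because for any measurable set $B$,
$$\Pr\big((X,X')\in B\mid C\big)\le\sum_{a\le n}P\{x:(x,c_a)\in B\}.$$
Conditioned on $E$, the joint law is at most $(n/\beta)\,P\otimes P$, and each marginal is at most $P/\beta$.

Let $q_d$ be the conditional law of $(\sqrt d\,X_J,\sqrt d\,X'_J)$ for an independent uniform coordinate $J$. Relative entropy is convex, and it is superadditive against a product reference measure. Hence
$$\mathrm{KL}(q_d\,\|\,p\otimes p)\le\ell'+\frac{\log(1/\beta)}d,\qquad \mathbb E_{q_d}(\xi-\xi')^2\le r^2.$$
For the same reason, each marginal of $q_d$ has relative entropy at most $\log(1/\beta)/d$ with respect to $p$.

The sequence $(q_d)$ is thus tight, and any weak limit is a coupling of $p$ with itself. By lower semicontinuity, the limit has mutual information at most $\ell'$ and distortion at most $r^2<D_p(\ell')$. This contradiction proves the claim.

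When the claim holds, Kantorovich–Rubinstein duality supplies $F\in\mathcal F_1(\Lambda)$ with
$$\mathbb E_{Q_C}F-\mathbb E_PF=\Lambda W_1(P,Q_C)>g.$$
The fourth-moment assumption gives $\mathbb E_P\big||X|^4-1\big|\to0$. So $\mathbb E_{Q_C}|X|^4\le4$ also holds with probability tending to one. Apply Lemma 9 with $R=(\ell+\eta)d$, and select a codebook with both properties as in Appendix B.3. ∎

## Appendix D. Limitations

**Worst-case detectors.** The extremal detectors are built from exponentially many codewords. They show that regularity and oracle separation alone cannot give a stronger guarantee. They do not contradict the experiments in [1], whose detectors may have additional structure.

**Model knowledge.** The upper bounds use a known drift, a known benign law and global regularity. The sufficient condition in [1] needs less. Our smooth threshold is proved only for isotropic Gaussian updates, and its score uses derivatives of the detector.

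**Use of the key.** A secure computation that takes the key as an input can release the oracle score alone. Such protocols fall outside both classes covered by the lower bounds.
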